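# When Node Privacy Is Free for Dense Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential random graph models (ERGMs) are often fitted to networks whose members expect confidentiality. Private fitting procedures exist, but it has not been known how much statistical information must be given up to hide an individual together with all of that individual's ties.

We show that for dense ERGMs with a fixed list of terms, including the edge count, the answer depends on the phase of the model. On any compact set of *homogeneous* parameters, we give a pure $\epsilon$-node-private release from which the $n$-node network can be simulated with total variation error $\mathrm{polylog}(n)/(\epsilon\sqrt n)$, for $\epsilon\le1$. Homogeneous parameters include all ferromagnetic parameters, critical ones among them, and almost every interior point of the replica symmetric region. For efficiently computable terms, the release takes polynomial time; we make no such claim for the simulation. If the edge parameter ranges over an interval, the threshold $\epsilon\approx n^{-1/2}$ is optimal up to logarithms. If that interval lies in a phase with unequal degrees, no fixed $\epsilon$ makes the loss vanish.

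**Categories and Subject Descriptors:** H.2.7 [Database Administration]: Security, integrity, and protection; G.3 [Probability and Statistics]

**Keywords:** Node differential privacy; Exponential random graph model; Asymptotic sufficiency

## 1. INTRODUCTION

An analyst who fits an ERGM to a contact or friendship network wants estimates, tests and posterior distributions. If the network can be seen only through a differentially private release [12], the analyst needs to know whether these inferences are still as good as they would have been on the network itself.

Lu and Miklau [20] proposed a two-step method for private ERGM estimation. The data owner perturbs the model statistics, using a chain of higher-order local sensitivities. The analyst then treats the network as a hidden variable. Their method aims to protect single edges, and its estimates are evaluated experimentally. They set aside node privacy, which protects whole individuals, because of its cost in utility. Node-private ERGMs have since been studied empirically [13]. To our knowledge, optimal node-private guarantees were known only for the one-term model $G(n,p)$, whose edges are independent [4, 10].

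We prove that over a large part of the parameter space of dense ERGMs, node privacy has no asymptotic cost. The statement covers all inferences at once. The analyst can turn the release into a graph whose distribution is within $o(1)$, in total variation, of the distribution of the real one.

There are three obstacles. First, ERGM statistics are nearly collinear, and the Fisher information can have rank one to leading order [19]. What separates transitivity from degree variation is a small residual, and one node can change the statistics by about as much as that whole residual. Second, edges are dependent, and the limit laws change at critical points. Third, the claim is false in some phases, so a proof has to identify when individuals are dispensable.

### Contributions

Throughout, the model is dense, its terms are fixed and include the edge count, and $n$ is large.

- We give an $\epsilon$-node-private release of centered model statistics (Section 3). It runs in polynomial time for subgraph counts, and for the alternating statistics with $\lambda$ proportional to $n$.
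- Our main result, Theorem 4.2, shows that for $\epsilon\le1$ this release loses at most $\mathrm{polylog}(n)/(\epsilon\sqrt n)$ in total variation, uniformly on compact sets of homogeneous parameters. We assume no rapid mixing, central limit theorem or identifiability.
- We prove two lower bounds for parameter sets containing a segment in the edge direction (Section 5). Every mechanism loses a constant when $\epsilon\le c/\sqrt n$. If the segment starts in a phase with unequal degrees, every mechanism loses at least $ce^{-\epsilon}$.
- We locate these phases (Section 5). The dense alternating $k$-star model is homogeneous everywhere. The dense alternating $k$-twopath model with $\lambda=n/16$ has open regions of both kinds.

## 2. BACKGROUND

### 2.1 Dense exponential random graph models

A graph $x$ on $n$ nodes has $N=\binom n2$ coordinates $x_e\in\{0,1\}$. For a graph $F$ with $v_F$ nodes and $e_F$ edges, let $\mathrm{inj}(F,x)$ be the sum of $\prod_{ab\in F}x_{\phi(a)\phi(b)}$ over injective maps $\phi$ of its nodes into $[n]$. This is a multilinear polynomial, so it is also defined on weighted graphs. A *model term* is a function

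$$\sum_F a_F\,n^{2-v_F}\,\mathrm{inj}(F,x),\qquad\text{with }\sum_F|a_F|K^{e_F}<\infty\text{ for all }K. \tag{1}$$

Here $F$ has no isolated nodes and $a_F$ does not depend on $n$.

Fix terms $f=(f_1,\dots,f_d)$, where $f_1$ is the number of edges. The ERGM is $P_\theta(x)\propto e^{H(x)}$ with $H=\theta\cdot f$. We write $a_F(\theta)$ for the coefficients of $H$, $X$ for a sample, and $\hat p=f_1/N$ for the edge density. Constants $c,C>0$ depend on the model and on a compact parameter set $\Theta$, and may change between occurrences.

Let $\partial_eh$ be the value of $h$ at $x_e=1$ minus its value at $x_e=0$, and let $\partial_B=\prod_{e\in B}\partial_e$. If $B$ spans $j$ nodes, at most $v_F^jn^{v_F-j}\le j!\,e^{v_F}n^{v_F-j}$ injections cover them. Hence on $[0,1]^N$,

$$|\partial_BH|,\ \|\partial_Bf\|\le C\,j!\,n^{2-j}. \tag{2}$$

Vector norms are maximum norms.

**Alternating statistics.** Take $\lambda=n/a$ with $a>0$ fixed, which keeps the alternating statistics of [20] nontrivial on dense graphs, and divide each statistic by $n$. The alternating $k$-star then has the form (1), with coefficient $(-a)^{k-2}/k!$ on $K_{1,k}$ for $k\ge2$. The alternating $k$-triangle and $k$-twopath have coefficient $(-a)^{k-1}/(2\,k!)$ on $K_{1,1,k}$ and $K_{2,k}$ respectively, for $k\ge1$.

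### 2.2 Phases

Let $I(u)=u\log u+(1-u)\log(1-u)$. A *graphon* is a symmetric measurable $W:[0,1]^2\to[0,1]$, and $t(F,W)$ denotes its homomorphism density. An *optimizer* for $\theta$ is a graphon maximizing

$$\Psi_\theta(W)=\sum_Fa_F(\theta)\,t(F,W)-\tfrac12\iint I(W).$$

**Fact 2.1** (Chatterjee and Diaconis [9, Theorem 3.2]). *The optimizers for $\theta_0$ form a nonempty compact set in the cut metric. For each $\delta>0$ there is $c>0$ such that, for large $n$, a sample from $P_{\theta_0}$ is within cut distance $\delta$ of this set with probability at least $1-e^{-cn^2}$.*

Using injective counts changes probabilities by a factor $e^{O(n)}$, which does not affect this statement. Also $P_\theta\le e^{C\|\theta-\theta_0\|n^2}P_{\theta_0}$. So the conclusion holds, with the same set of optimizers, for all $\theta$ in a neighborhood of $\theta_0$ depending on $\delta$.

The *replica symmetric region* is the set of $\theta$ whose optimizers are all constant. In a graph close to the constant $p$, one node of degree $mn$ contributes about $n\Phi_{\theta,p}(m)$ to $H$, where

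$$\Phi_{\theta,p}(m)=\sum_Fa_F(\theta)\sum_{b\text{ a node of }F}m^{\deg b}\,p^{\,e_F-\deg b}.$$

**Definition 2.2.** A parameter $\theta$ is *homogeneous* if all its optimizers are constant and, for each such constant $p$, the function $\Phi_{\theta,p}-I$ has its unique maximum on $[0,1]$ at $p$, with negative second derivative there. It is *irregular* if no optimizer has an almost everywhere constant degree function $\int W(\cdot,y)\,dy$.

A homogeneous parameter may have several optimizers, and they may be degenerate maxima of $\Psi_\theta$.

### 2.3 Node differential privacy

Two graphs are *neighbors* if they differ only in pairs containing one node. An algorithm $\mathcal K$ is *$\epsilon$-node-private* [3, 18] if $\Pr[\mathcal K(x)\in O]\le e^\epsilon\Pr[\mathcal K(y)\in O]$ for all neighbors $x,y$ and all sets $O$. This is required of all graphs, whether or not the model is correct.

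**Definition 2.3.** The *loss due to node privacy* is

$$\mathcal L_n(\epsilon,\Theta)=\inf_{\mathcal K}\ \sup_{\theta\in\Theta}\ d_{TV}\big(\text{law of }\mathcal K(X),\,P_\theta\big),\qquad X\sim P_\theta,$$

where $\mathcal K$ ranges over $\epsilon$-node-private algorithms that output graphs.

This is the least Le Cam deficiency of a private release. If it tends to zero, every estimator, test or posterior computation has a private version with the same asymptotic sampling distribution.

## 3. PERTURBING MODEL STATISTICS

We rewrite the statistics in coordinates on which a typical node has little influence, and then release those coordinates. The proofs for this section are in the Appendix.

### 3.1 Centered statistics

For $p\in[0,1]$, put $\xi_e=x_e-p$ and $\xi^B=\prod_{e\in B}\xi_e$. Let $E_p$, $V_p$ and $T_p$ be the sums of $\xi^B$ over the edges, two-stars and triangles $B$ of the complete graph. Expanding $f$ around the constant graph $p$, as in Janson's orthogonal decomposition [15], gives

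$$f(x)=f(p)+\alpha(p)E_p+\beta(p)\frac{V_p}n+\gamma(p)\frac{T_p}n+R_p. \tag{3}$$

Here $\alpha=\partial_{12}f$, $\beta=n\,\partial_{12}\partial_{13}f$ and $\gamma=n\,\partial_{12}\partial_{13}\partial_{23}f$ are evaluated at $p$. By (2), these public vectors are bounded and Lipschitz in $p$. Substituting $x_e=p+\xi_e$ in (1) shows that

$$R_p=\sum_{G:\,v_G\ge4}b_G\,n^{2-v_G}\,\mathrm{inj}(G,\xi),\qquad\sum_G\|b_G\|K^{e_G}\le C_K, \tag{4}$$

uniformly in $n$ and $p$, where no $G$ has isolated nodes. We will release a value of $p$ and an approximation to

$$g_p(x)=\big(E_p/n,\ V_p/n^{3/2},\ T_p/n^{3/2},\ R_p\big)\in\mathbb R^{d+3}.$$

For a set $U$ of nodes, let $D_Ug_p$ be the sum of the terms of $g_p$, as a polynomial in $\xi$, that touch every node of $U$. Thus $D_\emptyset g_p=g_p$, and $D_{\{u\}}g_p$ is the effect of deleting $u$. Likewise $D_{\{u,v\}}g_p$ is the effect of deleting $v$ on that effect. We call these quantities the *deletion chain*. By (4), for every $x$ and $p$,

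$$\|D_Ug_p(x)\|\le Cn^{2-|U|}\qquad(4\le|U|\le10). \tag{5}$$

The first three levels are large in the worst case. The main probabilistic step of the paper shows that they are small under the model.

**Proposition 3.1.** *Let $\Theta$ be a compact set of homogeneous parameters. There is $K\ge1$ such that, with $L=(\log n)^K$, the following has $P_\theta$-probability at least $1-1/n$ for all $\theta\in\Theta$ and large $n$. For every $p\in\{0,1/N,\dots,1\}$ with $|p-\hat p|\le1/n$,*

$$\|D_Ug_p(X)\|\le Ln^{-|U|/2}\qquad(1\le|U|\le6).$$

We call a graph with this property *typical*.

### 3.2 A mechanism based on the deletion chain

A *candidate* is a pair $o=(p,t)$ with $p\in\{0,1/N,\dots,1\}$ and $t\in\{0\}\times(n^{-1}\mathbb Z\cap[-n^3,n^3])^{d+2}$. Its score is a relaxation of the number of nodes that must be deleted to make the chain small and $g_p$ close to $t$. Define the tolerances

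$$\tau_0(j)=L\big[(1+2/\sqrt n)^{j+1}-1\big],\qquad\tau_i(j)=Ln^{-i/2}(1+2/\sqrt n)^j\quad(1\le i\le4).$$

**Definition 3.2.** For numbers $\mu_J$ indexed by node sets with $|J|\le6$, put

$$[\mu,U]_x=\sum_{|J|\le6}(-1)^{|J|}\mu_J\,D_{U\cup J}\,g_p(x).$$

We call $\mu$ a *certificate of size $j$* for $(p,t)$ at $x$ if

1. $\mu_\emptyset=1$, and $0\le\mu_J\le\mu_{J'}$ whenever $J'\subseteq J$;
2. $\sum_{|J|=i}\mu_J\le j^i$ for $1\le i\le6$;
3. $\|[\mu,\emptyset]_x-t\|\le\tau_0(j)$, and $\|[\mu,U]_x\|\le\tau_{|U|}(j)$ for $1\le|U|\le3$.

Let $\mathrm{score}(x;o)$ be the least integer $j$ with $0\le j<\lfloor\sqrt n\rfloor$ for which a certificate exists. If there is none, the score is $\lfloor\sqrt n\rfloor$.

**Algorithm 1** Private release

```
Require: graph x, privacy parameter ε
1: compute score(x; o) for every candidate o by linear programming
2: return o with probability proportional to (1 + ε/2)^(−score(x; o))
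```

**Theorem 3.3.** *For large $n$ and $0<\epsilon\le1$, Algorithm 1 is $\epsilon$-node-private. Let $\eta=C_0L\log n/(\epsilon\sqrt n)$ for a sufficiently large constant $C_0$. If $\eta\le1$ and $x$ is typical, then with probability at least $1-1/n$ the output satisfies*

$$|p-\hat p|\le\eta/n\qquad\text{and}\qquad\|t-g_p(x)\|\le\eta.$$

**Running time.** The algorithm solves $n^{O(d)}$ linear programs of polynomial size. By inclusion–exclusion, each $D_Ug_p$ is obtained from a bounded number of evaluations with some rows set to $p$. So the algorithm is polynomial whenever the polynomials (1) can be evaluated on weighted graphs in polynomial time. This holds for finite sums. It also holds for the alternating statistics, which have product formulas. For example, the alternating $k$-twopath is $\lambda\sum_{i<j}\big(1-\prod_{l\ne i,j}(1-x_{il}x_{lj}/\lambda)\big)$.

**Comparison with earlier mechanisms.** Algorithm 1 is an exponential mechanism [21] whose score is a convex relaxation of a distance, following [14, 10]. Linear programs over node deletions appear in [11]. The idea of a chain of sensitivities that ends in a global bound comes from [17, 20]. The version of [20] from which we worked claims pure privacy for a chain with one-sided exponential noise. That claim fails as stated, because neighbors with different local sensitivities have different output supports. Nothing here relies on it.

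## 4. ERGM PARAMETER ESTIMATION

Everything in this section is post-processing of the release $o=(p,t)$.

### 4.1 Closed-form estimation

Put $\nu=p(1-p)$ and $w=2t_2/\sqrt n$. For $\Lambda\ge1$, let $\mathcal C(o)$ be the set of $\theta\in\Theta$ with

$$\big|\theta\cdot\alpha(p)-\operatorname{logit}p\big|\le\frac\Lambda n,\qquad\Big|\theta\cdot\beta(p)-\frac w{\nu(w+\nu)}\Big|\le\frac\Lambda{\sqrt n},\qquad\Big|\theta\cdot\gamma(p)-\frac{6t_3}{\nu^3\sqrt n}\Big|\le\frac\Lambda{\sqrt n}.$$

The set is empty if one of these expressions is undefined.

**Proposition 4.1.** *Let $\Theta$ be a compact set of homogeneous parameters. There is $K'$ such that, with $\Lambda=(\log n)^{K'}$, the following has $P_\theta$-probability at least $1-1/n$ for all $\theta\in\Theta$ and large $n$. Every candidate with $|p-\hat p|\le1/n$ and $\|t-g_p(X)\|\le1$ has $\theta\in\mathcal C(p,t)$.*

For the model with edges, two-stars and triangles, the matrix $(\alpha,\beta,\gamma)$ is triangular with constant nonzero diagonal. When $\eta\le1$, solving three linear equations therefore estimates all three parameters to within $\mathrm{polylog}(n)/\sqrt n$. In larger models $\mathcal C(o)$ need not shrink to a point, and the next step does not need it to.

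### 4.2 Inference through a hidden graph

As in [20], we treat the network as hidden and use the known distribution of the noise. Let $\Gamma(o)=\{x:\|g_p(x)-t\|\le\eta\}$, and let $\Pr[o\mid x]$ be the output distribution of Algorithm 1.

**Algorithm 2** Simulating the hidden graph

```
Require: release o
1: if C(o) or Γ(o) is empty, return the empty graph
2: choose θ' in C(o) by any fixed rule
3: return X* = x in Γ(o) with probability proportional to P_θ'(x) · Pr[o | x]
```

**Theorem 4.2 (Main theorem).** *Let $\Theta$ be a compact set of homogeneous parameters. There is $C$ such that for large $n$, all $0<\epsilon\le1$ and all $\theta\in\Theta$,*

$$d_{TV}\big((o,X),\,(o,X^*)\big)\le\frac{(\log n)^C}{\epsilon\sqrt n},\qquad X\sim P_\theta .$$

*In particular, $\mathcal L_n(\epsilon,\Theta)\le(\log n)^C/(\epsilon\sqrt n)$.*

*Proof.* We may assume $\Lambda\eta\le1$, since otherwise the bound is trivial. By Proposition 3.1, Theorem 3.3 and Proposition 4.1, both $X\in\Gamma(o)$ and $\theta\in\mathcal C(o)$ hold except with probability $3/n$.

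Fix $o$ with $\theta\in\mathcal C(o)$ and $\Gamma(o)\ne\emptyset$. Given $o$ and the event $X\in\Gamma(o)$, the law of $X$ is proportional to $P_\theta(x)\Pr[o\mid x]$ on $\Gamma(o)$. Its ratio to the law of $X^*$ is proportional to $e^{u\cdot f(x)}$, where $u=\theta-\theta'$.

By (3), $u\cdot f$ is an affine function of $g_p$ with coefficients $n\,u\cdot\alpha$, $\sqrt n\,u\cdot\beta$, $\sqrt n\,u\cdot\gamma$ and $u$. The first three are at most $2\Lambda$ in absolute value, because $\theta,\theta'\in\mathcal C(o)$. The last is bounded. Thus $u\cdot f$ varies by at most $C\Lambda\eta$ on $\Gamma(o)$, and the two laws are within $C\Lambda\eta$ in total variation.

Removing the conditioning costs $\Pr[X\notin\Gamma(o)\mid o]$. Averaging over $o$ gives the bound $C\Lambda\eta+6/n$. □

Suppose $\epsilon\sqrt n/(\log n)^C\to\infty$. Then the maximum likelihood estimate computed from $X^*$ has the same limit law as the one computed from $X$, under any normalization for which a limit exists. Tests keep their asymptotic level and power, and confidence sets keep their coverage, with no correction for privacy.

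## 5. EVALUATION

Our evaluation is analytical. We compare Theorem 4.2 with the best possible mechanism, and then identify models to which the results apply.

### 5.1 Lower bounds

**Theorem 5.1.** *Suppose $\Theta$ contains a segment $\{\theta_0+(s,0,\dots,0):0\le s\le s_0\}$ with $s_0>0$. There is $c>0$ such that, for large $n$:*

*(a) $\mathcal L_n(\epsilon,\Theta)\ge c$ whenever $\epsilon\le c/\sqrt n$;*

*(b) if $\theta_0$ is irregular, then $\mathcal L_n(\epsilon,\Theta)\ge ce^{-\epsilon}$ for every $\epsilon>0$.*

Part (a) holds in every phase. Part (b) reflects the fact that, in an irregular phase, the rest of the graph does not determine whether a given node has high or low degree. That one node can move the likelihood ratio by a constant factor.

### 5.2 Phases of particular models

**Proposition 5.2.** *The following parameters are homogeneous:*

1. *every ferromagnetic $\theta$, meaning that $a_F(\theta)\ge0$ for all $F\ne K_2$;*
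2. *every $\theta$, if all graphs in the model are stars;*
3. *every $\theta$ with $\sum_F|a_F(\theta)|\,e_F(e_F-1)<2$;*
4. *Lebesgue-almost every interior point of the replica symmetric region.*

*In the model with edges and the alternating $k$-twopath, with $\lambda=n/16$, all parameters near $(-24,96)$ are irregular.*

Table 1 applies these results to dense versions of the three models of [20]. The bounds hold on parameter sets as in Theorems 4.2 and 5.1.

| Terms besides edges | Loss at most $\mathrm{polylog}(n)/(\epsilon\sqrt n)$ | Loss at least $ce^{-\epsilon}$ |
|---|---|---|
| alternating $k$-star | all parameters | nowhere |
| alternating $k$-triangle | small $\lvert\theta_2\rvert$ | not determined here |
| alternating $k$-twopath, $\lambda=n/16$ | small $\lvert\theta_2\rvert$ | near $(-24,96)$ |

Table 1: The cost of node privacy for alternating statistics.

## 6. RELATED WORK

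Edge-private ERGM estimation was studied by Lu and Miklau [20] and, through randomized response, by Karwa, Krivitsky and Slavković [16]. Hod et al. [13] fit ERGMs to node-private statistics and evaluate them in epidemic simulations.

The closest theoretical results concern $G(n,p)$. Borgs, Chayes, Smith and Zadik [4] showed that the cost of node privacy is negligible for $\epsilon$ above roughly $n^{-1/2}$. Sealfon and Ullman [22] gave an efficient estimator with a larger cost for small $\epsilon$. Chen, Ding, Hua and Steurer [10] attained the rate of [4] in polynomial time and proved it optimal up to logarithms. These works also treat sparse graphs, which we do not. In the dense case, our results extend their threshold from one parameter of an independent-edge model to all inference in homogeneous ERGMs, and show that the threshold fails in irregular phases.

For independent samples, private estimation without asymptotic loss goes back to Smith [23]; see [1] for exponential families and [2] for synthetic data. Those arguments rest on asymptotic normality. For general ERGMs, the likelihood expansion of Liu, Liu and Lu [19] covers the leading rank-one direction in high-temperature regions. Our proof does not identify a limit experiment.

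Several of our tools have earlier sources. Lemma B.1 is a moment form of Chatterjee's method [7], which Chatterjee and Dey [8] used to derive mean-field equations for ERGMs. Step 1 of Lemma B.2 is related to the cavity analysis of ferromagnetic models by Bresler, Nagaraj and Nichani [5]. The proof of Theorem 5.1(a) is in the spirit of the score attack [6].

## 7. CONCLUSION AND FUTURE WORK

In the homogeneous phase of a dense ERGM, node privacy is asymptotically free down to $\epsilon\approx n^{-1/2}$. In an irregular phase it has a cost at every fixed $\epsilon$.

We have not treated nonconstant optimizers with equal degrees, the remaining exceptional parameters, or sparse models, which include the usual applications with fixed $\lambda$. Algorithm 1 is polynomial but not practical, and we give no running time bound for Algorithm 2. Removing the logarithmic factors is also open.

## APPENDIX

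### A. Proof of Theorem 3.3

**Privacy.** Let $x,y$ differ at node $v$, and let $\mu$ be a certificate of size $j<\lfloor\sqrt n\rfloor$ at $x$. The bound in condition 3 extends to $|U|=4$, since conditions 1 and 2 and (5) give

$$\|[\mu,U]_x\|\le C\sum_J\mu_{J\setminus U}\,n^{-2-|J\setminus U|}\le16Cn^{-2}\sum_{i\ge0}(j/n)^i\le\tau_4(j).$$

Put $\mu'_J=\mu_{J\setminus\{v\}}$. Condition 1 holds for $\mu'$. Condition 2 holds with $j+1$, because $j^i+j^{i-1}\le(j+1)^i$. For $|U|\le3$,

$$[\mu',U]_y=\sum_{v\notin J,\,|J|\le6}(-1)^{|J|}\mu_J\big(D_{U\cup J}-D_{U\cup J\cup\{v\}}\big)g_p(y)+\sum_{v\notin J,\,|J|=6}\mu_J\,D_{U\cup J\cup\{v\}}\,g_p(y).$$

Each difference in the first sum contains only monomials that avoid $v$, so it has the same value at $x$. The corresponding differences with $v\in J$ are zero. The first sum therefore equals $[\mu,U]_x-[\mu,U\cup\{v\}]_x$, which is zero if $v\in U$. By (5), the second sum has norm at most $Cj^6n^{-5}\le Cn^{-2}\le\tau_{|U|+1}(j)$.

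Since $\tau_i(j+1)\ge\tau_i(j)+2\tau_{i+1}(j)$ for $0\le i\le3$, $\mu'$ is a certificate of size $j+1$ at $y$. Scores of neighbors thus differ by at most one. Output probabilities differ by a factor of at most $(1+\epsilon/2)^2\le e^\epsilon$.

**Accuracy.** Let $x$ be typical. The candidate consisting of $\hat p$ and the rounded vector $g_{\hat p}(x)$ has score zero: take $\mu_J=0$ for $J\ne\emptyset$. There are $n^{O(d)}$ candidates, so with probability at least $1-1/n$ the output has score at most $k=\lceil C\log n/\epsilon\rceil$. As $\eta\le1$, we have $k<\lfloor\sqrt n\rfloor$. So the output has a certificate $\mu$ of size at most $k$, and $\tau_0(k)\le CLk/\sqrt n$.

The first coordinate of $g_p$ is $(\hat p-p)(n-1)/2$, and $t_1=0$. In this coordinate, $|D_Ug_p|$ is at most $L/\sqrt n+|p-\hat p|$ for $|U|=1$, at most $1/n$ for $|U|=2$, and zero for larger $U$. Condition 3 with $U=\emptyset$ gives

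$$|p-\hat p|\,\big((n-1)/2-k\big)\le CLk/\sqrt n.$$

Hence $|p-\hat p|\le\eta/n$. The bounds for typical graphs now apply at $p$, and

$$\|t-g_p(x)\|\le\tau_0(k)+L\sum_{i=1}^6(k/\sqrt n)^i\le\eta.\qquad\square$$

### B. Proof of Proposition 3.1

**Notation.** An event is *overwhelming* if, for every $A$, it fails with probability at most $e^{-(\log n)^A}$ for large $n$. We write $Y\prec b$, or $Y=O_\prec(b)$, if for every $A$ there is $C$ such that $\Pr[|Y|>b(\log n)^C]\le e^{-(\log n)^A}$ for large $n$. All such bounds are uniform in $\theta$ and in suppressed indices.

The relation $\prec$ respects products, and sums and maxima over polynomially many indices. If $|Y|/b\le n^{O(1)}$, it is equivalent to the following: for every $A$ there is $C$ such that the $L^q$ norm satisfies $\|Y\|_q\le b(\log n)^C$ for all $q\le(\log n)^A$. By Minkowski's inequality, it therefore passes through the series (1) and (4).

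Let $\pi_e$ be the conditional probability that $x_e=1$ given all other pairs, so that $\operatorname{logit}\pi_e=\partial_eH(x)$. By (2),

$$c\le\pi_e\le1-c,\qquad|\partial_{e'}\pi_e|\le C/n,\qquad\sum_e|\partial_{e'}\pi_e|\le C. \tag{6}$$

For every function $h$,

$$\mathbb E[(x_e-\pi_e)h]=\mathbb E[\pi_e(1-\pi_e)\,\partial_eh]. \tag{7}$$

The next lemma and its two consequences hold in every phase.

**Lemma B.1.** *Let $Z=\sum_{e\in S}\phi_e(x)(x_e-\pi_e)$ and $M=\max_{e\in S}\max\{|\phi_e|,\ |S|^{1/2}|\partial_e\phi_e|,\ |\partial_eZ|\}$. For even $q\ge2$, $\|Z\|_q\le2q|S|^{1/2}\|M\|_q$.*

*Proof.* Put $z=\|Z\|_q$ and $m=\|M\|_q$. Apply (7) to $h=\phi_eZ^{q-1}$, sum over $e$, and use Hölder's inequality:

$$z^q\le\tfrac q2|S|\,m^2(z+m)^{q-2}+\tfrac14|S|^{1/2}m\,z^{q-1}.$$

If $z>2q|S|^{1/2}m$, then $(z+m)^{q-2}\le2z^{q-2}$ and the right side is less than $z^q$, a contradiction. □

Together with (6), the lemma gives

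$$\Big\|\sum_e(x_e-\pi_e)\Big\|_q\le Cqn,\qquad\Big\|\sum_w\phi_w(x_{uw}-\pi_{uw})\Big\|_q\le Cq(k+1)\sqrt n. \tag{8}$$

In the second bound, $w$ ranges over any fixed set of nodes other than $u$, and $\phi_w$ is a product of at most $k$ factors $x_{u'w}$ or $\pi_{u'w}$ with $u'\ne u$. Indeed, changing a pair at $u$ changes each such $\phi_w$ by at most $Ck/n$, so $M\le C(k+1)$.

For the rest of Appendices B and C, $\Theta$ is compact and homogeneous. Put $r_e=\pi_e-\hat p$ and $\rho=\max_e|r_e|$. By (8), $\sum_er_e\prec n$.

**Lemma B.2.** $\rho\prec n^{-1/2}$.

*Proof. Step 1: for every fixed $\delta'>0$, the event $\rho\le C\delta'$ is overwhelming.*

The pairs $(\theta_0,p_0)$ with $\theta_0\in\Theta$ and $p_0$ an optimizer form a compact set. So the conditions of Definition 2.2 hold uniformly over them, and $c\le p_0\le1-c$. Take $\delta>0$ small compared with $\delta'$. By Fact 2.1 and a finite cover of $\Theta$, it is overwhelming that $X$ is within $\delta$ in cut norm of some $p_0$, for such a pair with $\|\theta-\theta_0\|\le\delta$. Every such $p_0$ is $\hat p+O(\delta)$.

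We use the standard counting argument. In a normalized count of $F$ with some nodes fixed, an edge between two unfixed nodes can be replaced by $p_0$ at cost $O(\delta)$. This is because the other factors form a product of $[0,1]$-valued functions of its two endpoints separately. Non-injective maps cost $O(v_F^2/n)$.

Fix a node $u$, and condition on a configuration $x_{-u}$ of the pairs avoiding $u$ that has a completion as above. Uniformly over rows $y$ at $u$, with $|y|$ the number of ones in $y$,

$$H(y,x_{-u})-H(0,x_{-u})=n\,\Phi_{\theta_0,p_0}(|y|/n)+O(\delta n).$$

There are $\exp(-nI(m)+O(\log n))$ rows with $|y|=mn$. By Definition 2.2, if $\delta$ is small enough, the degree $d_u$ satisfies $|d_u/n-p_0|\le\delta'$ except with exponentially small conditional probability. So it is overwhelming that all degrees are $n(p_0+O(\delta'))$.

Let $c_{uw}$ be the number of common neighbors of $u$ and $w$. The counting argument shows that $\partial_{uw}H$ is, up to $O(\delta)$, a Lipschitz function of $(d_u,d_w,c_{uw})/n$. At $(p_0,p_0,p_0^2)$ this function equals $2\sum_Fa_F(\theta_0)e_Fp_0^{e_F-1}$, which is $\operatorname{logit}p_0$ by stationarity. Hence

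$$|\pi_{uw}-p_0|\le C|c_{uw}/n-p_0^2|+C\delta'. \tag{9}$$

The cut norm bound gives $\sum_w|c_{uw}-p_0d_u|\le C\delta n^2$. So $\sum_w|\pi_{uw}-p_0|\le C\delta'n$ for every $u$. By (8), it is then overwhelming that for all $u\ne v$,

$$c_{uv}=\sum_{w\ne u,v}x_{vw}\pi_{uw}+O_\prec(\sqrt n)=n\big(p_0^2+O(\delta')\big).$$

A second use of (9) completes Step 1.

*Step 2: $\operatorname{logit}\pi_e=\partial_eH(\pi)+O_\prec(n^{-1/2})$, where $\pi$ is viewed as a weighted graph.*

The quantity $\partial_eH(x)$ is a sum of normalized counts of graphs $F$ with one edge placed on $e$ and removed. Replace the remaining factors $x$ by $\pi$, one at a time. Each has an endpoint outside $e$. Sum over the image of that endpoint first, and apply (8). Each replacement costs at most $Cq\,e_F/\sqrt n$ in $L^q$. The total is at most $Cq\,n^{-1/2}\sum_F|a_F(\theta)|e_F^3$.

*Step 3: linearization.*

Put $\bar r_u=n^{-1}\sum_wr_{uw}$, and expand both sides of Step 2 around the constant $\hat p$. By (2), the second-order terms are $O(\rho^2)$. Pairs adjacent to $e=uv$ have coefficient $\theta\cdot\beta(\hat p)/n$. Pairs disjoint from $e$ have a common coefficient $O(n^{-2})$, so they contribute $O_\prec(1/n)$. Thus

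$$r_{uv}=\kappa_0+\kappa(\bar r_u+\bar r_v)+O(\rho^2)+O_\prec(n^{-1/2}),\qquad\kappa=\hat p(1-\hat p)\,\theta\cdot\beta(\hat p),$$

where $\kappa_0$ does not depend on $uv$.

Counting ordered pairs of adjacent edges of $F$ gives $\theta\cdot\beta(p)=\Phi_{\theta,p}''(p)+O(1/n)$. Since $I''(p)=1/(p(1-p))$, Definition 2.2 implies that $\kappa\le1-c$ is overwhelming.

Averaging over all pairs bounds $\kappa_0$ by the error terms. Averaging over $v$ then bounds $(1-\kappa)\bar r_u$ by them. Therefore $\rho\le C\rho^2+O_\prec(n^{-1/2})$. By Step 1, the event $C\rho\le1/2$ is overwhelming. □

The next lemma substitutes for independence. Fix a deterministic $p\in[0,1]$ and put $\omega(x)=\exp(-n^2(\hat p-p)^2)$.

**Lemma B.3.** *For every $A$ there is $C$ with the following property for large $n$. If $B$ is a forest with $s\le(\log n)^A$ edges, and $|h|\le1$ does not depend on the pairs in $B$, then*

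$$|\mathbb E[\omega\,h\,\xi^B]|\le\big((\log n)^C/\sqrt n\big)^s.$$

*Proof.* Assume $s\ge1$. By Lemma B.2, there is a polylogarithmic $\Lambda_0$ with $\Pr[\rho>\Lambda_0/\sqrt n]\le n^{-s}$. Call a configuration outside $B$ *good* if some completion has $\rho\le\Lambda_0/\sqrt n$ and $|\hat p-p|\le n^{-1/2}$. The other configurations contribute at most $n^{-s}+e^{-n}$.

Fix a good configuration. As a function on $\{0,1\}^B$,

$$H+\log\omega=\text{const}+(\operatorname{logit}p)\sum_{e\in B}\xi_e+\Xi(\xi),\qquad\Xi(\xi)=\sum_{\emptyset\ne B'\subseteq B}c_{B'}\,\xi^{B'}.$$

We claim that $|c_{B'}|\le(\Lambda_1/\sqrt n)^{|B'|}$ for a polylogarithmic $\Lambda_1$. There are three contributions.

- The term $\log\omega$ contributes $O(n^{-1/2})$ when $|B'|=1$, $O(n^{-2})$ when $|B'|=2$, and nothing otherwise.
- For $|B'|=1$, goodness and (2) bound the remaining contribution by $C(\Lambda_0/\sqrt n+s/n)$.
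- For $|B'|\ge2$, the forest $B'$ spans at least $|B'|+1$ nodes. So (2) bounds the contribution of $H$ by $C(2s)^{2|B'|}n^{1-|B'|}$, and $1-|B'|\le-|B'|/2$.

Let $\mathbb E_p$ denote expectation for independent Bernoulli$(p)$ pairs. For complex $\zeta$, put $\chi(\zeta)=\mathbb E_p[\xi^Be^{\Xi(\zeta\xi)}]$. A monomial of degree less than $s$ misses an edge of $B$, so $\chi$ vanishes to order at least $s$ at zero. On the disc $|\zeta|\le\sqrt n/(s\Lambda_1)$, we have $|\Xi(\zeta\xi)|\le(1+1/s)^s-1<2$. The Schwarz lemma gives $|\chi(1)|\le e^2(s\Lambda_1/\sqrt n)^s$.

The conditional expectation of $\omega\xi^B$ equals that of $\omega$, which is at most one, times $\chi(1)/\mathbb E_pe^{\Xi}$. The denominator is at least $e^{-2}$. □

In the next two lemmas, each quantity is understood to be multiplied by the indicator of $|p-\hat p|\le1/n$. This indicator is at most $e\,\omega$.

**Lemma B.4.** *Let $Q$ be a set of at most three nodes of a graph $G$, such that every component of $G$ has a node outside $Q$. Fix distinct images for the nodes outside $Q$. Let $Y$ be the sum of $\prod_{ab\in G}\xi_{\phi(a)\phi(b)}$ over injective extensions $\phi$. Then $Y\prec n^{|Q|/2}$, uniformly in $G$.*

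*Proof.* Give each node of $Q$ a *parent*: a neighbor that is closer to the complement of $Q$. For even polylogarithmic $q$, expand $Y^q$ over $q$-tuples of extensions. There are $q|Q|$ slots to be filled with images, and at most $(3q)^{3q}$ patterns of coincidences among them. Call a slot *lonely* if no other slot has its image. A pattern with $s$ lonely slots accounts for at most $n^{(q|Q|+s)/2}$ tuples.

The parent edge of a lonely slot occurs exactly once in the product. These $s$ edges are distinct and form a forest. Indeed, orient them toward the parents. Each node then has out-degree at most one, so a cycle would be directed. All its nodes would be lonely and would lie in one copy of $G$. This is impossible, because the distance to the complement of $Q$ decreases along each edge.

Lemma B.3 bounds each term of $\mathbb E[\omega Y^q]$ by $((\log n)^C/\sqrt n)^s$. Hence $\mathbb E[\omega Y^q]\le(3q(\log n)^C)^{3q}\,n^{q|Q|/2}$. □

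**Lemma B.5.** *Let $G$ have $i\in\{1,2,3\}$ roots with fixed distinct images. Suppose $G$ has no isolated nodes, except possibly roots when $i\ge2$. Let $Y_G$ be $n^{i-v_G}$ times the sum of $\prod_{ab\in G}\xi_{\phi(a)\phi(b)}$ over injective extensions. Then*

$$Y_G\prec v_G^2\,n^{-k/2},\qquad k=\min(v_G,4)-i.$$

*Proof.* First suppose that no rootless component is a single edge. Then there is a set $Q$ of $k$ non-roots to which Lemma B.4 applies. This is clear if every component has a root. Otherwise a rootless component supplies two nodes, and when $i=1$ a neighbor of the root supplies a third. Apply Lemma B.4 and sum over the other images.

Now let $G$ be the disjoint union of $G'$ and a rootless edge. By Lemma B.4, $\max_u|\sum_w\xi_{uw}|\prec\sqrt n$. Given the image of $G'$, the sum over the extra edge is therefore $2E_p+O_\prec(v_G^2\sqrt n)$. Hence

$$Y_G=(2E_p/n^2)\,Y_{G'}+O_\prec(v_G^2\,n^{-3/2}),\qquad|2E_p/n^2|\le1/n.$$

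If $i\ge2$, the bound $|Y_{G'}|\le1$ suffices. If $i=1$, Lemma B.4 applied to a neighbor of the root gives $Y_{G'}\prec n^{-1/2}$. □

To finish, let $|U|=i\le3$. The first three coordinates of $g_p$ are constant multiples of $n^{-v_G/2}\,\mathrm{inj}(G,\xi)$ with $v_G\le3$. For these, Lemma B.5 gives $D_Ug_p\prec n^{-i/2}$. For the others, (4) and Lemma B.5 give

$$D_UR_p\prec\sum_G\|b_G\|\,v_G^{\,i+2}\,n^{2-i}\,n^{-(4-i)/2}\le Cn^{-i/2}.$$

Take a union bound over $U$ and the $N+1$ values of $p$. Sets with $|U|\ge4$ are covered by (5). □

### C. Proof of Proposition 4.1

First center at $\hat p$, and write $\nu=\hat p(1-\hat p)$, $V=V_{\hat p}$ and $T=T_{\hat p}$. Lemmas B.4 and B.5 apply by a union bound over the values of $\hat p$. For $e=uv$, put

$$A_e=\sum_{w\ne u,v}(\xi_{uw}+\xi_{vw}),\qquad B_e=\sum_{w\ne u,v}\xi_{uw}\xi_{vw}.$$

Then $A_e,B_e\prec\sqrt n$, $\sum_eA_e=0$ and $\sum_eB_e=V\prec n^2$. Consequently, for $|h|\le1$,

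$$V_{\hat p+h}=V+O(n^3h^2),\qquad T_{\hat p+h}=T-hV+O(n^3h^2). \tag{10}$$

**The edge direction.** By (4) and Lemma B.5 with two roots, $\partial_eR_p\prec1/n$ at $p=\hat p$. So (3) and Lemma B.2 give

$$r_e/\nu=(\theta\cdot\alpha-\operatorname{logit}\hat p)+(\theta\cdot\beta\,A_e+\theta\cdot\gamma\,B_e)/n+O_\prec(1/n).$$

Averaging over $e$ and using $\sum_er_e\prec n$, we obtain

$$\theta\cdot\alpha=\operatorname{logit}\hat p+O_\prec(1/n),\qquad r_e=\frac\nu n\,(\theta\cdot\beta\,A_e+\theta\cdot\gamma\,B_e)+O_\prec(1/n). \tag{11}$$

**Two estimating equations.** Apply Lemma B.1 with $\phi_e=A_e$ and with $\phi_e=B_e$, keeping track of the dependence of $\hat p$ on $x$. The two sums are $2V-\sum_eA_er_e$ and $3T-\sum_eB_er_e$. Changing one pair $e'$ has the following effects:

- $V$ and $T$ change by $O_\prec(\sqrt n)$, by (10);
- $\phi_e$ changes by $O(1)$ if $e$ is adjacent to $e'$, and by $O(1/n)$ otherwise, including when $e=e'$;
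- the absolute changes in the $r_e$ sum to $O(1)$, by (6).

Hence $M\prec\sqrt n$, using Lemma B.2, and

$$2V=\sum_eA_er_e+O_\prec(n^{3/2}),\qquad3T=\sum_eB_er_e+O_\prec(n^{3/2}). \tag{12}$$

**Their coefficients.** Up to errors $O_\prec(n^{5/2})$,

$$\sum_eA_e^2=n(2V+n^2\nu),\qquad\sum_eA_eB_e=0,\qquad\sum_eB_e^2=n^3\nu^2/2. \tag{13}$$

For the first identity, put $a_u=\sum_w\xi_{uw}\prec\sqrt n$. Then $A_{uv}=a_u+a_v+O(1)$, $\sum_ua_u=0$ and $\sum_ua_u^2=2V+2N\nu$.

For the other two, expand the products. Terms on four distinct nodes form centered counts of connected graphs, which are $O_\prec(n\cdot n^{3/2})$ by Lemma B.4. The remaining terms have the form $\xi_{uw}^2\xi_{vw}$ or $\xi_{uw}^2\xi_{vw}^2$. They are evaluated using $a_w\prec\sqrt n$ and $\sum_u\xi_{uw}^2=(n-1)\nu+(1-2\hat p)a_w$.

**Conclusion.** Put $w_0=2V/n^2$. Substituting (11) and (13) in (12) gives

$$w_0=\nu(w_0+\nu)\,\theta\cdot\beta+O_\prec(n^{-1/2}),\qquad6T/n^2=\nu^3\,\theta\cdot\gamma+O_\prec(n^{-1/2}).$$

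The first equation says that $(w_0+\nu)(1-\nu\,\theta\cdot\beta)=\nu+O_\prec(n^{-1/2})$. So it is overwhelming that $|w_0+\nu|\ge c$ and $\nu\ge c$, and we may divide by these quantities. With (11), this gives the three inequalities defining $\mathcal C$ at $(\hat p,g_{\hat p}(X))$.

Finally, pass to any candidate as in the statement. By (10), $w_0$ and $6T/n^2$ change by $O_\prec(n^{-1/2})$. The quantities $\alpha,\beta,\gamma,\nu$ and $\operatorname{logit}p$ change by $O(1/n)$. □

### D. Proof of Theorem 5.1

For part (b), first shorten the segment as described below. Place points at spacing $1/n$ along it. Since $0\le\mathbb E_\theta f_1\le N$, two consecutive points $\theta,\theta'$ satisfy $\mathbb E_{\theta'}f_1-\mathbb E_\theta f_1\le Cn$. Let

$$Y=\log(P_{\theta'}/P_\theta)=f_1/n-\text{const}.$$

As $\mathbb E_{\theta'}Y\ge0$, we have $\mathbb E_\theta Y\ge-C$. Together with $\mathbb E_\theta e^Y=1$, this gives $\mathbb E_\theta|Y|\le C$.

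Put $\sigma(x)=1/(1+e^{-Y(x)})$. Let $\mathcal K$ be private, with total variation error at most $\ell$ at both parameters. Choose one of the two parameters uniformly, and let $b$ be the indicator of $\theta'$. Then $\mathbb E[b\mid X,\mathcal K(X)]=\sigma(X)$, so

$$\mathbb E\big(\sigma(X)-\sigma(\mathcal K(X))\big)^2=\mathbb E\big(b-\sigma(\mathcal K(X))\big)^2-\mathbb E\big(b-\sigma(X)\big)^2\le\ell.$$

From now on $X\sim P_\theta$. We have shown that

$$\mathbb E\big(\sigma(X)-\sigma(\mathcal K(X))\big)^2\le2\ell. \tag{14}$$

**(a)** Let $Z=\sum_e(x_e-\pi_e)$. Always $\partial_e\sigma\ge0$, and $\partial_e\sigma\ge c/n$ when $|Y|\le2C$. By (7), $\mathbb E[Z\sigma(X)]\ge cn$. By (8) and (14),

$$\mathbb E[Z\,\sigma(\mathcal K(X))]\ge cn-Cn\sqrt\ell.$$

Now write $Z=\frac12\sum_vZ_v$ with $Z_v=\sum_w(x_{vw}-\pi_{vw})$. Given the pairs avoiding $v$, the variable $Z_v$ has mean zero. By (8), $\mathbb E|Z_v|\le C\sqrt n$. By privacy, $x\mapsto\mathbb E\,\sigma(\mathcal K(x))$ varies by at most $2\epsilon$ as the row at $v$ varies. Hence $|\mathbb E[Z\,\sigma(\mathcal K(X))]|\le C\epsilon n^{3/2}$. It follows that $\sqrt\ell+\epsilon\sqrt n\ge c$, which proves (a).

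**(b)** The variance of the degree function is $t(K_{1,2},W)-t(K_2,W)^2$. It is continuous in the cut metric and positive on the compact set of optimizers for $\theta_0$. By Fact 2.1 and exchangeability, $\mathbb E(d_1-d_2)^2\ge cn^2$ throughout a sufficiently short initial part of the segment. We use that part.

Condition on the graph $z$ induced on $\{3,\dots,n\}$. Let $y_1,y_2$ be the rows from nodes 1 and 2 into this set. The monomials of $H$ that touch both nodes total $O(1)$. So, for a function $h$ depending on $z$,

$$H=\text{const}+h(y_1)+h(y_2)+O(1).$$

Let $\mathcal V(z)$ be the variance of $|y|$ under the law proportional to $e^{h(y)}$. Then $\mathbb E[(d_1-d_2)^2\mid z]\le C\mathcal V(z)$, so $\mathbb E\mathcal V\ge cn^2$.

Obtain $X'$ by resampling $y_1$ given all other pairs. Then $X'\sim P_\theta$, and $X'$ is a neighbor of $X$. The conditional law of $y_1$ is at least a constant times the law proportional to $e^h$. Hence $\mathbb E(f_1(X)-f_1(X'))^2\ge cn^2$.

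Since $|Y(X)-Y(X')|\le1$, this difference is at least $c$ with probability at least $c$. Since also $\mathbb E|Y|\le C$, we get $\mathbb E(\sigma(X)-\sigma(X'))^2\ge c$.

By privacy and (14), $\mathbb E(\sigma(X')-\sigma(\mathcal K(X)))^2\le2e^\epsilon\ell$. Combining this with (14) gives $c\le4\ell(1+e^\epsilon)$. □

### E. Proof of Proposition 5.2

Write $a_F$ for $a_F(\theta)$. Let $\psi(u)=\sum_Fa_Fu^{e_F}-I(u)/2$ be the restriction of $\Psi_\theta$ to constants, and let $p\in(0,1)$ maximize it. Let $D$ and $\Phi^\circ$ be $I$ and $\Phi_{\theta,p}$ minus their tangent lines at $p$. Then $D(m)\ge2(m-p)^2$, and $\psi'(p)=0$ gives $\Phi_{\theta,p}'(p)=I'(p)$. It therefore suffices to show that all optimizers are constant and that

$$\Phi^\circ(m)\le D(m)-c(m-p)^2. \tag{15}$$

For finite sums, constancy in cases 1 and 3 is due to [9].

**1.** If $a_F=0$ for all $F\ne K_2$, case 3 applies. Otherwise, Hölder's inequality gives $t(F,W)\le\iint W^{e_F}$, with equality for $F\ne K_2$ only when $W$ is constant. So $\Psi_\theta(W)<\iint\psi(W)$ for nonconstant $W$.

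Put $z=m/p$ and

$$b_j(z)=z^j-1-j(z-1)=(z-1)^2\sum_{l\ge0}(j-1-l)_+\,z^l.$$

Optimality of $p$ says that $2\sum_Fa_Fp^{e_F}b_{e_F}(z)\le D(m)$. On the other hand, $\Phi^\circ(m)=\sum_Fa_Fp^{e_F}\sum_vb_{\deg v}(z)$.

The ratio $(j-1-l)_+/j$ is nondecreasing in $j$, and the degrees are at most $e_F$ and sum to $2e_F$. Comparing coefficients gives

$$2b_{e_F}(z)-\sum_vb_{\deg v}(z)\ge(v_F-2)(z-1)^2,$$

where the right side comes from $l=0$. This proves (15).

**2.** Here $\Psi_\theta(W)=\int h(d_W)-\frac12\iint I(W)$ for an entire function $h$, where $d_W$ is the degree function. By Jensen's inequality, this is at most $\int\psi(d_W)$. Equality requires $W(x,y)=d_W(x)$, and then $W$ is constant by symmetry. Also $\Phi_{\theta,p}-h$ is linear. So optimality of $p$ gives $\Phi^\circ\le D/2$.

**3.** By Taylor's theorem and the Cauchy–Schwarz inequality, $t(F,W)$ differs from its linearization at $p$ by at most $\binom{e_F}2\|W-p\|_2^2$. Also $\frac12\iint D(W)\ge\|W-p\|_2^2$. So $p$ is the unique optimizer. Moreover $|\Phi_{\theta,p}''|<2$ and $I''\ge4$, which gives (15).

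**4.** Fix $\theta_2,\dots,\theta_d$. The function $\max\psi$ is convex in $\theta_1$, and it is not differentiable where $\psi$ has two maximizers. The analytic function $\psi''$ does not depend on $\theta_1$ and has countably many zeros. Each zero is a stationary point for just one $\theta_1$. By Fubini's theorem, for almost every $\theta$ the maximizer $p$ is unique and $\psi''(p)<0$.

Let such a $\theta$ be interior to the replica symmetric region. Multiply $\theta_2,\dots,\theta_d$ by $1+s$, and adjust $\theta_1$ to keep $p$ stationary. For small $s>0$, the new parameter is replica symmetric and $p$ is still the best constant. So $p$ is an optimizer for it.

Change this graphon to $m$ on the pairs with exactly one endpoint in a set of measure $u$. The objective changes by $u\big((1+s)\Phi^\circ(m)-D(m)\big)+O(u^2)$. Hence $\Phi^\circ\le D/(1+s)$, which gives (15).

**The irregular example.** Let $\varrho=\iint W$ and $C_W(x,y)=\int W(x,z)W(z,y)\,dz$. At $\theta=(-24,96)$,

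$$\Psi_\theta(W)=3\Big[\iint\big(1-e^{-16C_W}\big)-4\varrho\Big]-\tfrac12\iint I(W).$$

If $W$ has constant degree, then $\iint C_W=\varrho^2$, and the first integral is at most $\min(1,16\varrho^2)\le4\varrho$. So $\Psi_\theta(W)\le\frac12\log2<0.35$.

Now let $W=1$ on the pairs that meet a set of measure $1/16$, and $W=0$ elsewhere. Then $C_W\ge1/16$ and $\varrho\le1/8$. So $\Psi_\theta(W)\ge3(\frac12-e^{-1})>0.39$. This gap persists for all nearby parameters. □
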